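# Restart and Replay: The Price of Convexity in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained convex Markov decision process asks for a policy that minimizes a convex functional of its visitation measure under a convex constraint. Duality turns this into a sequence of problems with scalar costs, but known $\sqrt T$ guarantees also need a learner that shares its data among all of these costs. We determine what remains possible when we only know that each *fixed* cost can be learned. The objective and the constraint may be Lipschitz in the integral probability metric of any cost class, such as an infinite-dimensional kernel ball.

We prove that scalar learnability implies convex learnability in every model class if and only if the cost class is online learnable. We also find the rate. Suppose the fat-shattering dimension of the class at scale $r$ is of order $r^{-p}$, and either $p<1$ or the sequential dimension has the same exponent. Then $\sqrt T$ regret for fixed costs yields regret and constraint violation $\tilde O(T^{(p+1)/(p+2)})$, and for every such class this is optimal up to logarithms. The upper bound is a black-box reduction that uses neither a transition model nor optimism.

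## 1 Introduction

Many tasks in reinforcement learning (RL) prescribe a distribution of states rather than a reward. An imitator should stay close to an expert in maximum mean discrepancy (MMD) or in Wasserstein distance. A controller should keep its state distribution inside a convex safe set. Li et al. (2023) formalize such tasks as Constrained Convex Markov Decision Processes (C²MDPs) over a kernel embedding of the visitation measure. They prove $\tilde O(\sqrt T)$ regret and violation for kernelized nonlinear regulators and low-rank MDPs.

Their argument has two parts. Lagrangian and Fenchel duality replace the objective and the constraint by a linear cost that changes in every episode. An optimistic planning oracle then serves all of these costs from one confidence set. The first part works in any MDP, whereas the second depends on the model class. One might hope that the second part is inessential: Zahavy et al. (2021) conjecture that any RL algorithm can be adapted to known, changing rewards. There are three obstacles to removing it.

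(i) A learner for a fixed cost must be restarted when the cost changes. Dual gradient methods use $\epsilon^{-2}$ costs to reach accuracy $\epsilon$, which gives regret $T^{3/4}$ however smooth the kernel is.

(ii) Cutting-plane methods use fewer costs but may discard most of their iterates, while a learner pays for every episode. Exploring and then committing gives $T^{2/3}$ even in fixed dimension.

(iii) Metrics on continuous state spaces come from infinite-dimensional cost classes. These carry no volume to cut, and often no inner product.

This leads to our question:

<p align="center"><i>If standard RL is possible in a model class, is constrained convex RL possible too, and at what price?</i></p>

We answer it with a reduction and two lower bounds.

- For (i), we choose the weights of the dual iterates in hindsight and realize them by replaying old policies. A constant factor of freedom in the weights is enough to go below $\epsilon^{-2}$ restarts.
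- For (ii), we stop each run as soon as it is informative about the dual variable. Every run then keeps a weight between 1 and 3.
- For (iii), we use an offset martingale inequality for large classes. For small classes we construct an inner product in which a Gaussian substitute for volume is controlled by the fat-shattering dimension.

The reduction needs $\tilde O(\epsilon^{-p})$ restarts, and no algorithm, black-box or otherwise, improves on the resulting exponent. The answer is sensitive to the metric. On $[0,1]$, the Wasserstein and Kolmogorov distances have fat-shattering dimensions of the same order. The optimal regret is $\tilde\Theta(T^{2/3})$ for the first and $\Theta(T)$ for the second. We know of no earlier work that determines this price for infinite-dimensional cost classes.

### 1.1 Related Works

**Convex and constrained MDPs.** Fenchel duality is combined with optimism for bandits by Agrawal and Devanur (2014), and for MDPs by Zahavy et al. (2021) and Li et al. (2023). Brantley et al. (2020) treat tabular models, Miryoosefi and Jin (2022) assume reward-free exploration, and Lin et al. (2026) treat linear and bilinear MDPs. The reductions of Miryoosefi et al. (2019) and Zahavy et al. (2021) accept an arbitrary RL solver and call it $\epsilon^{-2}$ times for Euclidean Lipschitz objectives. With the online learners of Rakhlin et al. (2015b), that approach already gives our upper bound for $p\ge2$. Our contributions are the range $p<2$, the lower bounds, and the characterization.

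**Certificates and cutting planes.** Our weights are accuracy certificates in the sense of Nemirovski et al. (2010); see also Gladin (2026). We need them to be nearly uniform. Srebro and Sridharan (2012) bound the oracle complexity of convex optimization from below by the fat-shattering dimension. Our potential is a weighted Wills functional. Related potentials appear in contextual search (Liu et al., 2021) and universal coding (Mourtada, 2023). Our inner product follows the factorization argument of Dadush et al. (2018) for vector balancing.

**Online learnability.** We use the sequential covers and symmetrization of Rakhlin et al. (2015a), and an absolute-value version of the offset process of Rakhlin and Sridharan (2014). The extraction of thresholds from shattered trees goes back to Shelah and Hodges (see Alon et al., 2019). Hanneke et al. (2021) connect such thresholds with failures of the minimax theorem.

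### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The probability measures on $\mathcal X$ form $\Delta(\mathcal X)$, the point mass at $x$ is $\delta_x$, and $\langle c,\mu\rangle=\int c\,d\mu$. A *tree* of depth $n$ is a sequence of maps $\mathbf x_t$ on $\{\pm1\}^{t-1}$, $t\in[n]$, evaluated along a path $\sigma\in\{\pm1\}^n$. Under an expectation, $\sigma$ is uniform.

The letter $C$ denotes absolute constants. Constants $C_p$ depend only on $p$ and are bounded for $p\le1/2$. The notation $\tilde O$ hides logarithmic factors. We assume that all suprema and selections are measurable.

## 2 Background

This section defines the problem, the scalar learner, and two measures of complexity.

### 2.1 MDP Setting

The agent interacts with an unknown episodic MDP from a model class $\mathcal M$. The horizon is $H$, and the state and action spaces are arbitrary. Policies may be mixed, that is, drawn at random at the start of an episode. Known maps $\psi_h$ send state-action pairs to a measurement space $\mathcal X$. The visitation measure of $\pi$ is
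$$\Psi^\pi=\frac1H\sum_{h=1}^H\mathbb P_\pi\big(\psi_h(s_h,a_h)\in\cdot\big)\in\Delta(\mathcal X).$$

**Definition 1 (Cost Class).** A cost class $\mathcal C$ is a convex, symmetric set of measurable functions $\mathcal X\to[-1,1]$ that is compact under pointwise convergence. It defines the seminorm $\|\mu\|_{\mathcal C}=\sup_{c\in\mathcal C}\langle c,\mu\rangle$.

If $\mathcal C$ is the unit ball of a reproducing kernel Hilbert space, then $\|\mu\|_{\mathcal C}$ is the norm of the kernel embedding of $\mu$.

To keep the steps separate, as Li et al. (2023) do, we record $h$ in the measurement and use the class $\mathcal C^H$ of functions on $[H]\times\mathcal X$ with $c(h,\cdot)\in\mathcal C$ for each $h$. Its seminorm is $H^{-1}\sum_h\|\Psi_h\|_{\mathcal C}$, where $\Psi_h$ is the law of the $h$-th measurement.

### 2.2 Constrained Convex MDP

Let $f,g:\Delta(\mathcal X)\to\mathbb R$ be known, convex, and 1-Lipschitz for $\|\cdot\|_{\mathcal C}$. Put $f_{\rm opt}=\inf\{f(\Psi^\pi):g(\Psi^\pi)\le0\}$. Let $\hat\pi$ be the uniform mixture of the policies played in all $T$ episodes, including exploratory ones. Following Li et al. (2023), we define
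$$\operatorname{Regret}(T)=T\big(f(\Psi^{\hat\pi})-f_{\rm opt}\big),\qquad \operatorname{Violation}(T)=T\,g(\Psi^{\hat\pi})_+ .$$

**Assumption 2 (Slater Point).** Some policy has $g(\Psi^\pi)<0$. Hence there is $\gamma^*\ge0$ with $f(\Psi^\pi)+\gamma^*g(\Psi^\pi)\ge f_{\rm opt}$ for all $\pi$. The agent knows a number $\Gamma\ge2\gamma^*+1$.

Our only other assumption on the environment is that standard RL is possible.

**Assumption 3 (Scalar Learner).** There is an algorithm that, given a fixed $c\in\mathcal C$, a length $N$ and a confidence level $\delta$, guarantees in every MDP of $\mathcal M$, with probability at least $1-\delta$,
$$\sum_{t=1}^N\Big(\langle c,\Psi^{\pi_t}\rangle-\inf_\pi\langle c,\Psi^\pi\rangle\Big)\le R(N,\delta).$$

The summands are nonnegative, so the bound also holds for a run that is stopped early.

### 2.3 Dimensions of the Cost Class

**Definition 4 (Fat-Shattering).** An $\mathcal X$-valued tree $\mathbf x$ is *$r$-shattered* if there is a real-valued tree $\mathbf s$ such that every path $\sigma$ admits $c_\sigma\in\mathcal C$ with $\sigma_t(c_\sigma(\mathbf x_t)-\mathbf s_t)\ge r$ for all $t$. The supremum of the depths of such trees is $\operatorname{sfat}(r)$. Requiring $\mathbf x_t$ and $\mathbf s_t$ not to depend on the path gives $r$-shattered sets and the dimension $\operatorname{fat}(r)\le\operatorname{sfat}(r)$.

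A class is online learnable exactly when $\operatorname{sfat}(r)<\infty$ for all $r>0$ (Rakhlin et al., 2015b). Passing to $\mathcal C^H$ multiplies both dimensions by at most $H$, by the pigeonhole principle and Lemma 22.

If $x_1,\dots,x_m$ are $r$-shattered, the functions $(c_\sigma-c_{-\sigma})/2$ show that
$$\Big\|\sum_i a_i\delta_{x_i}\Big\|_{\mathcal C}\ge r\sum_i|a_i|\qquad\text{for all }a\in\mathbb R^m. \tag{1}$$
Equivalently, the restriction of $\mathcal C$ to these points contains $[-r,r]^m$.

## 3 Main Algorithm

We first isolate a game for the dual variable, and then turn a strategy for this game into an RL algorithm.

### 3.1 Reformulation: The Replay Game

We minimize the penalized objective $\bar f=(f+\Gamma g_+)/(1+\Gamma)$, which is convex and 1-Lipschitz. Policies that have been played can be played again, so the weight of a past run can be increased in hindsight. We express this freedom through the concave function
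$$\phi(a)=2a-|a|=\min_{w\in[1,3]}wa .$$

**Definition 5 (Replay Game).** The game has parameters $(K,N,\epsilon)$ and consists of $K$ blocks. In block $k$ the player chooses $c_k\in\mathcal C$. An opponent reveals pairs $(x,x')\in\mathcal X^2$ one at a time, and the player ends the block after $n_k\in[N]$ pairs. Let $u_k=N^{-1}\sum(\delta_x-\delta_{x'})$, summed over the block. A strategy is *balanced with constant $C_0$* if the following hold.

(a) Against every opponent, $\sup_{c\in\mathcal C}\sum_k\phi(\langle c-c_k,u_k\rangle)\le C_0\epsilon K$.

(b) If some $c^\circ\in\mathcal C$ satisfies $\langle c^\circ-c_k,u_k\rangle\ge-7\epsilon$ for all $k$, then $\sum_kn_k\ge KN/2$.

Condition (a) bounds the dual regret after reweighting. Condition (b) prevents the player from achieving this by ending every block at once.

### 3.2 Solution: Restart and Replay

**Algorithm 1 (Restart and Replay).** The input is a balanced strategy, a scalar learner, and $T\ge3KN$.

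1. For $k=1,\dots,K$:
   - Obtain $c_k$ from the strategy. Choose $y_k\in\Delta(\mathcal X)$ that minimizes $\bar f(y)-\langle c_k,y\rangle$ to within $\epsilon$.
   - Start a fresh scalar learner with input $(c_k,N,\delta/(2K))$.
   - After each episode $t$, let $x_t$ be its measurement at a uniformly random step. Draw $x_t'\sim y_k$ and pass $(x_t,x'_t)$ to the strategy.
   - Stop the learner when the strategy ends the block.
2. Choose $w\in[1,3]^K$ that minimizes $\sup_{c\in\mathcal C}\sum_kw_k\langle c-c_k,u_k\rangle$. Put $\Omega=\sum_kw_kn_k$.
3. In each remaining episode, play the mixed policy that picks block $k$ with probability proportional to $(Tw_k/\Omega-1)n_k$ and then picks one of that block's policies uniformly.

Since $\Omega\le3KN\le T$, the numbers in Step 3 are nonnegative. They sum to the number of remaining episodes. Writing $I_k$ for the episodes of block $k$, we therefore have
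$$\Psi^{\hat\pi}=\frac1\Omega\sum_kw_k\sum_{t\in I_k}\Psi^{\pi_t}. \tag{2}$$

## 4 Theoretical Results

Let $\epsilon,\delta\in(0,1)$. We require the block length to satisfy
$$R\big(N,\delta/(2K)\big)\le\epsilon N,\qquad N\epsilon^2\ge2\log(8KN/\delta). \tag{3}$$
Thus $N$ is essentially the time that standard RL needs to reach accuracy $\epsilon$, and $K$ is the price of convexity.

**Lemma 6 (Reduction).** Suppose that Assumption 3 and (3) hold, that $\operatorname{sfat}(2\epsilon)\le K$, and that the strategy is balanced with constant $C_0$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\bar f(\Psi^{\hat\pi})-\inf_\pi\bar f(\Psi^\pi)\le2(C_0+78)\epsilon .$$

*Proof.* See Appendix A. ∎

### 4.1 Analysis of the Upper Bound

**Theorem 7.** Suppose that Assumptions 2 and 3 and condition (3) hold, together with one of the following.

(i) $K\ge\log(6KN)\sum_{j\ge0}2^j\operatorname{sfat}(2^j\epsilon)$.

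(ii) For some $D\ge1$ and $p\in(0,1)$, we have $\operatorname{fat}(r)\le Dr^{-p}$ for all $r\in(0,1]$, and $K\ge C_pD\epsilon^{-p}\log^5(3D/\epsilon)$.

Then there is a strategy for which, for every $T\ge3KN$, Algorithm 1 satisfies with probability at least $1-\delta$
$$\operatorname{Regret}(T)\le C(1+\Gamma)\epsilon T,\qquad\operatorname{Violation}(T)\le C\epsilon T .$$

When $\operatorname{sfat}(r)=\tilde O(r^{-p})$ with $p\ge1$, part (i) needs $K=\tilde O(\epsilon^{-p})$. For a nonzero class it never goes below order $1/\epsilon$. Part (ii) covers the remaining exponents and needs no sequential assumption.

### 4.2 Proof Sketch of Theorem 7

The theorem rests on two constructions of balanced strategies.

**Lemma 8 (Large Classes).** If $N\ge\epsilon^{-2}$ and (i) holds, there is a balanced strategy with an absolute constant.

*Proof.* See Appendix B. ∎

Here every block has full length. A minimax argument replaces the opponent by a martingale. The term $-|a|$ in $\phi$ then absorbs the fluctuations, so that values of size $r$ contribute only about $r\operatorname{sfat}(r)$.

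**Lemma 9 (Small Classes).** If $N\ge\epsilon^{-2}$ and (ii) holds, there is a balanced strategy with constant 23, and $\operatorname{sfat}(2\epsilon)\le K$.

*Proof.* See Appendix C. ∎

The proof has three steps. First, we find $\tilde O(\epsilon^{-p})$ points such that the costs vanishing on them have dimension $\tilde O(\epsilon^{1-p}/r)$ at every scale $r$. Second, we build an inner product in which these costs have Gaussian width $\tilde O(\epsilon^{1-p})$. This bounds the Wills functional of the whole class. Third, we use a weighted Wills functional as a potential, which falls by a constant factor whenever a block is stopped early.

*Proof of Theorem 7.* In both cases $\operatorname{sfat}(2\epsilon)\le K$. Since $\inf_\pi\bar f(\Psi^\pi)\le f_{\rm opt}/(1+\Gamma)$, Lemmas 6, 8 and 9 give
$$\operatorname{Regret}(T)+\Gamma\operatorname{Violation}(T)\le C(1+\Gamma)\epsilon T .$$
This proves the regret bound. Assumption 2 gives $\operatorname{Regret}(T)\ge-\gamma^*\operatorname{Violation}(T)$ and $\Gamma-\gamma^*\ge(1+\Gamma)/2$, which proves the violation bound. ∎

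### 4.3 Analysis of the Lower Bounds

Fix two points $x^+,x^-$ with $\kappa=\|\delta_{x^+}-\delta_{x^-}\|_{\mathcal C}>0$. They exist unless every cost is constant. Both lower bounds apply to all algorithms, including those that know the model class, and neither uses a constraint.

**Theorem 10.** Let $1\le m\le\operatorname{fat}(r)$, $A\ge16$ and $T\ge16m$. There is a class of MDPs with $H=2$ that satisfies Assumption 3 for $\mathcal C^2$ with $R(N,\delta)=C\sqrt{AN\log(AN/\delta)}$, and an imitation objective $f(\Psi)=\|\Psi-\Psi^E\|_{\mathcal C^2}$, such that every algorithm has, in some MDP of the class,
$$\mathbb E\operatorname{Regret}(T)\ge\frac{\kappa}{112}\min\big\{rT,\sqrt{mAT}\big\}.$$

**Theorem 11 (When Reward Is Enough).** The following are equivalent for a cost class $\mathcal C$.

(a) $\operatorname{sfat}(r)<\infty$ for all $r>0$.

(b) For every $H$, and every model class satisfying Assumption 3 for $\mathcal C^H$ with $R(N,1/N)=o(N)$, expected regret and violation at most $o(T)$ are achievable. The bound is uniform over the models and over $f,g$ satisfying Assumption 2 with a given $\Gamma$.

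Moreover, if $\operatorname{sfat}(r)=\infty$, there are an objective and a class of deterministic MDPs, with $H=4$ and $R(N,\delta)=O(\log 2N)$, whose minimax expected regret is at least $\kappa rT/128$ for every $T$.

### 4.4 Proof Sketch of Theorems 10 and 11

For Theorem 10 we attach a separate bandit problem to each of $m$ shattered points. A fixed cost requires solving one of them. By (1), matching the expert requires visiting nearly all of them.

For Theorem 11 we hide a threshold in a very long sequence of actions. A bounded cost can improve on its running minimum by $1/N$ only $O(N)$ times, so a short binary search solves each scalar problem. The convex objective requires the exact threshold. Appendix D gives both proofs.

### 4.5 Applications to Concrete Examples

**Corollary 12 (Optimal Rate).** Let $\operatorname{fat}(r)\asymp r^{-p}$ as $r\to0$, with $p>0$. Assume that $p<1$ or $\operatorname{sfat}(r)=\tilde O(r^{-p})$. For fixed $H$ and $\Gamma$, scalar regret $\tilde O(\sqrt{AN})$ for $\mathcal C^H$, with $A\ge16$, implies regret and violation
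$$\tilde O\big(A^{1/(p+2)}\,T^{(p+1)/(p+2)}\big).$$
For $T/A$ large, this is optimal over model classes up to logarithms, already for $H=2$.

*Proof.* Apply Theorem 7 with $N=\tilde O(A\epsilon^{-2})$ and $K=\tilde O(\epsilon^{-p})$, choosing $\epsilon$ so that $3KN\le T$. Apply Theorem 10 with $r=(A/T)^{1/(p+2)}$ and $m\asymp r^{-p}$. ∎

The $2^n$ functions that $r$-shatter a tree of depth $n$ are $2r$-separated in the supremum norm. Hence $\operatorname{sfat}(r)$ is at most the binary supremum-norm entropy at scale $r/2$. By Alon et al. (1997), applied to a grid, the sequential hypothesis of Corollary 12 is therefore automatic for uniformly Hölder costs on a bounded subset of $\mathbb R^d$.

Classical entropy estimates (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967; Zhou, 2002) give the following optimal rates on $[0,1]^d$ under $\sqrt T$ scalar regret, up to logarithms.

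| Metric | $\operatorname{fat}(r)$ | Optimal rate |
|---|---|---|
| MMD, Gaussian kernel | polylogarithmic | $T^{1/2}$ |
| MMD, Sobolev (Matérn) kernel of order $s>d/2$ | $r^{-d/s}$ | $T^{(s+d)/(2s+d)}$ |
| Hölder costs of order $s>0$ | $r^{-d/s}$ | $T^{(s+d)/(2s+d)}$ |
| Wasserstein-1 | $r^{-d}$ | $T^{(d+1)/(d+2)}$ |
| Kolmogorov, $d=1$ | $r^{-1}$ | $T$ |

The first row uses Theorem 7(ii) with $p=1/\log T$ and $D$ polylogarithmic in $T$. The last row holds because thresholds shatter trees of every depth. It shows that Theorem 7(ii) cannot be extended to $p=1$.

These rates apply, for example, to MDPs of low Bellman rank under the hypotheses of Dong et al. (2020), even when each cost has its own unrelated class of value functions.

The lower bound also limits the conjecture of Zahavy et al. (2021). A learner with $\tilde O(\sqrt T)$ regret for known, changing costs in a kernel ball would give the same rate for convex objectives, by dual gradient ascent. Read as a claim that regret is preserved in every model class, the conjecture therefore fails for every Sobolev kernel.

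## 5 Conclusion

Scalar learnability implies constrained convex learnability in every model class exactly when the costs are online learnable. Under the hypotheses of Corollary 12, the price is their fat-shattering dimension. Data sharing of the kind used by Li et al. (2023) can avoid this price in particular model classes, but duality alone cannot.

Our reduction is statistical, and we do not claim that it runs in polynomial time. Its guarantee concerns the average over all $T$ episodes, not each episode. The bounds need not meet if the dimensions grow irregularly, or if $p\ge1$ and the sequential dimension is finite with a larger exponent.

## Appendix A. Proof of Lemma 6

Put $U_k=\sum_{t\in I_k}(\Psi^{\pi_t}-y_k)$ and $\xi_k=Nu_k-U_k$. Define
$$\mathcal D(c)=\inf_\pi\langle c,\Psi^\pi\rangle+\inf_y\{\bar f(y)-\langle c,y\rangle\},\qquad \mathcal L_k(c)=\langle c,U_k\rangle+n_k\bar f(y_k).$$
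Then $\mathcal L_k(c)\ge n_k\mathcal D(c)$ and $\mathcal D(c)\le\inf_\pi\bar f(\Psi^\pi)$ for every $c$. Fix a nonrandom $c^\circ$ with $\mathcal D(c^\circ)\ge\sup\mathcal D-\epsilon$. We use three events.

**Scalar regret.** With probability at least $1-\delta/2$, all $K$ runs have regret at most $\epsilon N$. By the choice of $y_k$, this gives
$$\mathcal L_k(c_k)\le n_k\mathcal D(c_k)+2\epsilon N\quad\text{for all }k. \tag{4}$$

**Noise in fixed directions.** Each $\xi_k$ is a stopped martingale with at most $2N$ increments. By the maximal Azuma–Hoeffding inequality and (3), except with probability $4Ke^{-\epsilon^2N}\le\delta/4$,
$$|\langle c_k,\xi_k\rangle|\le2\epsilon N\quad\text{and}\quad|\langle c^\circ,\xi_k\rangle|\le2\epsilon N\quad\text{for all }k. \tag{5}$$

**Uniform noise.** Fix $b\in\{\pm1\}^K$ and let $n=2KN$. We can write $\sum_kb_k\xi_k=\sum_{i\le n}\beta_i(\delta_{z_i}-P_i)$, where $\beta_i\in\{-1,0,1\}$ is predictable and $P_i$ is the conditional law of $z_i$. Jensen's inequality, Lemma 17 and the Cauchy–Schwarz inequality give
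$$\mathbb E\exp\Big(\epsilon\Big\|\sum_kb_k\xi_k\Big\|_{\mathcal C}\Big)\le\sup_{\boldsymbol\beta,\mathbf z}\mathbb E\exp\Big(2\epsilon\sup_c\sum_i\sigma_i\boldsymbol\beta_ic(\mathbf z_i)\Big)\le\Big(\frac{3n}{2\epsilon}\Big)^Ke^{8\epsilon^2n+2\epsilon^2n}.$$
The last step uses the cover of Lemma 18 with $r=2\epsilon$.

By Markov's inequality and a union bound over $b$, except with probability $(3n/\epsilon)^Ke^{-\epsilon^2n}$,
$$\sup_c\sum_k|\langle c,\xi_k\rangle|\le11\epsilon n=22\epsilon KN. \tag{6}$$
This probability is at most $\delta/4$, because (3) gives $3n/\epsilon\le(8KN)^{3/2}$ and $\epsilon^2n\ge4K\log(8KN/\delta)$.

**Conclusion.** Assume (4)–(6). Then
$$\langle c^\circ-c_k,U_k\rangle=\mathcal L_k(c^\circ)-\mathcal L_k(c_k)\ge-3\epsilon N .$$
With (5), this gives $\langle c^\circ-c_k,u_k\rangle\ge-7\epsilon$. So $\Omega\ge KN/2$ by Definition 5(b).

By Definition 5(a) and the minimax theorem, the chosen weights satisfy $\sup_c\sum_kw_k\langle c-c_k,u_k\rangle\le C_0\epsilon K$. Compare (2) with $\Omega^{-1}\sum_kw_kn_ky_k$, using that $\bar f$ is convex and Lipschitz:
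$$\begin{aligned}
\Omega\bar f(\Psi^{\hat\pi})&\le\sum_kw_kn_k\bar f(y_k)+\sup_c\sum_kw_k\langle c,U_k\rangle\\
&=\sum_kw_k\mathcal L_k(c_k)+\sup_c\sum_kw_k\langle c-c_k,Nu_k-\xi_k\rangle\\
&\le\Omega\inf_\pi\bar f(\Psi^\pi)+(6+C_0+66+6)\epsilon KN .
\end{aligned}$$
Dividing by $\Omega$ proves the lemma. ∎

## Appendix B. Proof of Lemma 8

The player always takes $n_k=N$, so Definition 5(b) holds.

**Passing to a martingale.** A history is a sequence of pairs $(u_k,s_k)$, where $u_k$ is a possible block vector and $s_k\in[-2,2]$. Write $X_k(c)=\langle c,u_k\rangle-s_k$. Define backwards
$$V_K=\sup_c\sum_k\phi(X_k(c)),\qquad V_{k-1}(\cdot)=\inf_{c\in\mathcal C}\sup_uV_k\big(\cdot,(u,\langle c,u\rangle)\big).$$
Choosing $\epsilon$-minimizers keeps the left side of Definition 5(a) below $V_0+\epsilon K$. It suffices to show that $V_0\le C\epsilon K$.

Suppose that $V_{k-1}>v$ at some history, and call $(u,s)$ good if appending it gives $V_k>v$. Every $c$ has a good pair with $\langle c,u\rangle=s$. By compactness, finitely many of the open sets $\{c:\langle c,u\rangle-s<\epsilon\}$, with $(u,s)$ good, cover $\mathcal C$. The minimax theorem gives a distribution on these pairs with $\mathbb E[\langle c,u\rangle-s]\le\epsilon$ for all $c$.

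Iterating from any $v<V_0$, we obtain a finitely supported process on which $V_K>v$ surely and $\mathbb E_{k-1}X_k(c)\le\epsilon$ for all $k$ and $c$. With tangent copies $X'_k$ as in Lemma 17,
$$v\le2\epsilon K+\mathbb E\sup_c\sum_k\big(\phi(X_k(c))-2X_k'(c)\big).$$

**Symmetrizing.** Let $\chi(a)=2a-|a|/2$. The expression
$$\big(\sigma\chi(a)-|a|/2\big)+\big(-\sigma\chi(b)-|b|/2\big)$$
equals $\phi(a)-2b$ for $\sigma=1$ and $\phi(b)-2a$ for $\sigma=-1$. Lemma 17, with the second tree reflected, gives
$$V_0\le2\epsilon K+2\sup_{\mathbf u,\mathbf s}\mathbb E\sup_c\sum_k\Big(\sigma_k\chi(a_k(c))-\tfrac12|a_k(c)|\Big), \tag{7}$$
where $a_k(c)=\langle c,\mathbf u_k\rangle-\mathbf s_k$.

**Separating the scales.** Put $r_j=160\cdot2^j\epsilon$ for $j\ge0$, and
$$\chi_j(a)=\chi(\operatorname{sign}a)\min\{(|a|-r_j)_+,\,r_j\}.$$
Then $|\chi-\sum_j\chi_j|\le5r_0/2$. Each $\chi_j$ is $5/2$-Lipschitz, vanishes on $[-r_j,r_j]$, and is bounded by $5r_j/2$. Also
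$$\frac{|a|}2\ge\sum_j\frac{r_j}8\mathbf 1\{|a|\ge r_j/2\}.$$
If $|a-\hat a|\le r_j/40$, then
$$\sigma\chi_j(a)-\frac{r_j}8\mathbf 1\{|a|\ge r_j/2\}\le\sigma\chi_j(\hat a)-\frac{\chi_j(\hat a)^2}{100r_j}. \tag{8}$$
Indeed, both sides vanish if $|a|<r_j/2$. Otherwise, replacing $a$ by $\hat a$ costs at most $r_j/16$, and the quadratic term is at most $r_j/16$.

Each $\mathbf u_k$ consists of $2N$ atoms of total absolute mass 2. List these atoms to form an $\mathcal X$-valued tree of depth $2NK$ that depends only on the last sign in each group of $2N$. Apply Lemma 18 with $r=2^j\epsilon$, and fix the unused signs. We obtain at most $(6NK/\epsilon)^{\operatorname{sfat}(2^j\epsilon)}$ trees $\hat a$ such that, for each $c$ and each path, one of them is within $r_j/40$ of $a_k(c)$ for all $k$.

For each such tree, the sum over $k$ of the right side of (8), divided by $50r_j$, has exponential moment at most 1. The expected maximum of these sums is thus at most $50r_j\operatorname{sfat}(2^j\epsilon)\log(6NK/\epsilon)$. Substituting in (7) and using $N\ge\epsilon^{-2}$,
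$$V_0\le C\epsilon K+C\epsilon\log(6KN)\sum_j2^j\operatorname{sfat}(2^j\epsilon)\le C\epsilon K. \qquad∎$$

## Appendix C. Proof of Lemma 9

Put $\Lambda=\log(3D/\epsilon)$ and $L=CD\epsilon^{-p}\Lambda$. By Lemma 19, we can choose $C\ge1$ so that $\mathcal C$ has an $(\epsilon/6)$-cover of size at most $e^L$ in every $L_2(\nu)$. For $S\subset\mathcal X$, let $\mathcal C_S=\{c\in\mathcal C:c|_S=0\}$.

### C.1 A Regular Section

**Lemma 13.** There is a set $S$ with $|S|\le3L\log_2(4L)$ such that $\operatorname{fat}_{\mathcal C_S}(r)\le2L\epsilon/r$ for all $r>0$.

*Proof.* Fix a power of two $J\le2L$, and put $l=\lfloor L/J\rfloor+1$. Greedily choose sets $S_1,S_2,\dots$ of size $l$, with $S_i$ being $J\epsilon$-shattered by the costs that vanish on the earlier sets. These sets are disjoint.

Suppose that $J$ sets are found. Let $B_i\subset\mathbb R^{Jl}$ be the restriction of $\mathcal C_{S_1\cup\dots\cup S_{i-1}}$ to their union. By (1), the projection of $B_i$ on the coordinates $S_i$ contains $[-J\epsilon,J\epsilon]^l$. Above each point of this cube, $B_i+\dots+B_J$ contains a translate of $B_{i+1}+\dots+B_J$. By Fubini's theorem, $J^{-1}\sum_iB_i$ has volume at least $(2\epsilon)^{Jl}$.

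This set lies in the restriction of $\mathcal C$, by convexity. A ball of radius $\epsilon/6$ in $L_2$ of the uniform measure has volume at most $(\sqrt{2\pi e}\,\epsilon/6)^{Jl}$. Hence $e^L\ge(12/\sqrt{2\pi e})^{Jl}\ge e^{Jl}$, which contradicts $Jl>L$.

The procedure therefore stops after at most $L+J\le3L$ points. The costs vanishing on them have dimension at most $L/J$ at scale $J\epsilon$. Let $S$ be the union of these points over all $J$.

For $r\ge\epsilon$, use the largest $J\le\min\{r/\epsilon,2L\}$. Either $J>L$ and the dimension is zero, or $2J>r/\epsilon$ and it is at most $2L\epsilon/r$. For $r<\epsilon$, we have $Dr^{-p}\le L(\epsilon/r)^p\le L\epsilon/r$. ∎

In particular, $|c(x)|\le2L\epsilon$ for all $c\in\mathcal C_S$ and all $x$. By the minimax theorem, each $\delta_x$ is then within $2L\epsilon$ of the span of $\{\delta_s:s\in S\}$ in $\|\cdot\|_{\mathcal C}$. This holds for every $\epsilon$, and $L\epsilon\to0$ as $\epsilon\to0$ because $p<1$. So the bounded set $\{\delta_x:x\in\mathcal X\}$ is totally bounded.

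Return to our fixed $\epsilon$, and choose a finite $\epsilon$-net $\mathcal X_0\supset S$. The player rounds every revealed point to $\mathcal X_0$, which changes each $\langle c-c_k,u_k\rangle$ by at most $4\epsilon$. From now on we regard $\mathcal C$ and $Q=\mathcal C_S$ as subsets of $\mathbb R^{\mathcal X_0}$. No bound will depend on $|\mathcal X_0|$.

### C.2 Constructing an Inner Product

For a positive definite matrix $\Sigma$, let $\omega(\Sigma)=\mathbb E\sup_{c\in Q}G^\top\Sigma^{-1/2}c$, where $G$ is standard Gaussian. This is the Gaussian width of $\Sigma^{-1/2}Q$.

**Lemma 14.** There is $\Sigma\succ0$ with $\Sigma_{xx}\le1$ for all $x$ and $\omega(\Sigma)\le C_p\epsilon L\Lambda^{7/2}$.

*Proof.* We first control an average of the diagonal entries. Fix a probability measure $\nu$ of full support on $\mathcal X_0$. Put $q=(1+p)/2<1$ and $M=C_pL\Lambda$.

By Lemmas 13 and 19, the logarithm of the $t$-covering number of $Q$ in $L_2(\nu)$ is at most $M\epsilon/t$ for $t\ge\epsilon$. By Lemma 19 and $\operatorname{fat}(r)\le L(\epsilon/r)^p$, it is at most $M(\epsilon/t)^q$ for $t\le\epsilon$. Together with $|c(x)|\le2L\epsilon$ on $Q$, this bounds the entropy numbers:
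$$e_m(Q)\le\epsilon\min\{3M/m,\,(3M/m)^{1/q}\}.$$
Lemma 20 now gives, for each $j\ge0$, a subspace of codimension less than $2^j$ on which the projection of $Q$ has Gaussian width at most $2^{-j/2}b_j$, where
$$b_j=C_p\epsilon M(j+1)\min\{1,(M2^{-j})^{1/q-1}\}.$$
For large $j$ we take the zero subspace.

Let $E_j$ be the intersection of the subspaces with indices at most $j$, and let $\Pi_j$ be the orthogonal projection on $E_j\ominus E_{j+1}$. Then $\sum_j\Pi_j=I$, $\operatorname{rank}\Pi_j\le2^{j+2}$, and $\Pi_jQ$ has width at most $2^{-j/2}b_j$. Set
$$B=\sum_jb_j^{2/3}\le C_p(\epsilon M)^{2/3}\Lambda^{5/3},\qquad\tau_j^2=2^{-j-2}b_j^{2/3}/B .$$
Let $\Sigma$ be the covariance matrix of $\sum_j\tau_j\Pi_jG_\nu$, where $G_\nu$ is standard Gaussian in $L_2(\nu)$. Then $c^\top\Sigma^{-1}c=\sum_j\tau_j^{-2}\|\Pi_jc\|^2_{L_2(\nu)}$, so
$$\sum_x\nu_x\Sigma_{xx}=\sum_j\tau_j^2\operatorname{rank}\Pi_j\le1,\qquad\omega(\Sigma)\le\sum_j2^{-j/2}b_j/\tau_j=2B^{3/2}. \tag{9}$$

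Next, $\omega$ is convex and nonincreasing in the matrix order. To see this, diagonalize two given matrices by a common congruence. On the segment between them, $\omega$ has the form $\mathbb E\sup_{v\in Q'}\sum_ia_i^{-1/2}G_iv_i$, where $Q'$ is a fixed linear image of $Q$ and the $a_i$ are the diagonal entries. The function $t\mapsto\mathbb E\sup_{v\in Q'}\sum_it_iG_iv_i$ is convex and even in each coordinate, hence nondecreasing in each $t_i\ge0$. The claim follows because $a\mapsto a^{-1/2}$ is convex and decreasing.

The diagonals of the matrices with $\omega(\Sigma)\le2B^{3/2}$ thus form a convex set. If it missed $(-\infty,3)^{\mathcal X_0}$, separation would give a probability measure under which each such diagonal has average at least 3. Mixing this measure equally with the uniform measure would contradict (9). So one of these matrices has all diagonal entries below 3, and we divide it by 3. ∎

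For a compact set $\Theta\subset\mathbb R^n$, define the Wills functional
$$W(\Theta)=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(z,\Theta)^2/2}\,dz .$$
It is monotone, translation invariant, and subadditive under unions.

**Lemma 15.** There is $\bar\Sigma\succ0$ with diagonal entries at most 1 such that $\Theta=\bar\Sigma^{-1/2}\mathcal C/\epsilon$ satisfies
$$\log W(\Theta)\le C_pD\epsilon^{-p}\Lambda^5,\qquad\operatorname{sfat}(2\epsilon)\le4\log W(\Theta).$$
Here $\operatorname{sfat}$ refers to the original class on $\mathcal X$.

*Proof.* The restriction $\mathcal C|_S$ is the unit ball of a normed space of dimension $k\le|S|$. Suppose that $k\ge1$; if $k=0$, omit the terms involving $k$ below.

Take an Auerbach basis of this space, that is, a basis of unit vectors whose coordinate functionals have norm one. Lift it to $v_1,\dots,v_k\in\mathcal C$. Lift an $(\epsilon/k)$-net of the unit ball to a set $\mathcal F\subset\mathcal C$ with $|\mathcal F|\le(3k/\epsilon)^k$.

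For each $c\in\mathcal C$, there are $c'\in\mathcal F$ and $|t_i|\le\epsilon/k$ such that $c-c'-\sum_it_iv_i$ vanishes on $S$. This function lies in $3\mathcal C$. Therefore
$$\mathcal C\subset\mathcal F+3Q+Z,\qquad Z=\Big\{\sum_it_iv_i:|t_i|\le\epsilon/k\Big\}.$$

With $\Sigma$ from Lemma 14, let $\bar\Sigma=\frac12(\Sigma+k^{-1}\sum_iv_iv_i^\top)$. Its diagonal entries are at most 1, and $\omega(\bar\Sigma)\le\sqrt2\,\omega(\Sigma)$. Moreover $\|\bar\Sigma^{-1/2}\sum_it_iv_i\|_2^2\le2k\sum_it_i^2$, so $\bar\Sigma^{-1/2}Z/\epsilon$ has width at most $\sqrt{2k}$. Lemma 21(a) gives
$$\log W(\Theta)\le k\log(3k/\epsilon)+3\sqrt2\,\omega(\Sigma)/\epsilon+\sqrt{2k}\le C_pD\epsilon^{-p}\Lambda^5 .$$

A $2\epsilon$-shattered tree of depth $m$ rounds to an $\epsilon$-shattered tree $\mathbf x$ in $\mathcal X_0$. Let $\theta_\sigma\in\Theta$ correspond to $c_\sigma$, and consider the $2^m$ regions
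$$\big\{z:|\langle z-\theta_\sigma,\bar\Sigma^{1/2}\delta_{\mathbf x_t}\rangle|<1\text{ at every node of the path }\sigma\big\}.$$
They are disjoint, as one sees at the node where two paths separate. By Lemma 21(b), each has probability at least $0.68^m$ under $\mathcal N(\theta_\sigma,I)$. Hence $W(\Theta)\ge1.36^m$, which proves the second bound. ∎

### C.3 The Strategy

Represent $c$ by $\theta=\bar\Sigma^{-1/2}c/\epsilon$, and a rounded block vector $u$ by $\bar\Sigma^{1/2}u$, which we still call $u$. This divides all pairings by $\epsilon$. Each revealed pair contributes a vector of norm at most $2/N$, so $\|u\|_2\le2$.

Let $\rho_0\le1$ be a small absolute constant, fixed below, and let $\eta=\rho_0/200$. Define
$$F_k(\theta)=\sum_{j\le k}\phi\big(\eta\langle\theta-\theta_j,u_j\rangle\big),\qquad\tilde F_k(z)=\max_{\theta\in\Theta}\Big\{F_k(\theta)-\tfrac12\|z-\theta\|_2^2\Big\},$$
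$$W_k=(2\pi)^{-|\mathcal X_0|/2}\int e^{\tilde F_k(z)}\,dz .$$
Both $F_k$ and $\tilde F_k$ are concave. We have $W_0=W(\Theta)$ and $\log W_k\ge\max_\Theta F_k$.

In block $k$, let $z$ have the log-concave density proportional to $e^{\tilde F_{k-1}}$. Let $\theta(z)$ be the maximizer defining $\tilde F_{k-1}(z)$, and put $\zeta=z-\theta(z)$. For every vector $a$,
$$\tilde F_{k-1}(z-a)\ge\tilde F_{k-1}(z)+\langle\zeta,a\rangle-\|a\|_2^2/2 .$$
Exponentiating and integrating gives
$$\mathbb Ee^{\langle\zeta,a\rangle}\le e^{\|a\|_2^2/2}. \tag{10}$$
In particular, $\mathbb E\zeta=0$ and $\mathbb E\langle\zeta,a\rangle^2\le\|a\|_2^2$.

The player chooses $\theta_k=\mathbb Ez=\mathbb E\theta(z)\in\Theta$, and any $c_k\in\mathcal C$ that it represents. The block ends after $N$ pairs, or as soon as its current vector $u$ satisfies
$$\rho(u):=\eta\,\mathbb E|\langle z-\theta_k,u\rangle|\ge\rho_0 .$$
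Write $z-\theta_k=(\theta(z)-\theta_k)+\zeta$. This shows that one pair changes $\rho$ by at most $\eta(4/(\epsilon N)+2/N)\le\rho_0$. Thus $\rho(u_k)\le2\rho_0$ always.

**Lemma 16 (One Block).** $\log W_k\le\log W_{k-1}-\rho(u_k)/2+10\eta$.

*Proof.* Let $Y=\eta\langle z-\theta_k,u_k\rangle$ and $\rho=\mathbb E|Y|$. The new term of $F_k$ is $6\eta$-Lipschitz, and the objective defining $\tilde F_{k-1}$ is 1-strongly concave. Hence
$$\tilde F_k(z)-\tilde F_{k-1}(z)\le\phi\big(\eta\langle\theta(z)-\theta_k,u_k\rangle\big)+18\eta^2\le\phi(Y)+3\eta|\langle\zeta,u_k\rangle|+18\eta^2 .$$

The variable $Y$ is centered and log-concave, and $\mathbb E\phi(Y)=-\rho$. By Lemma 21(c), for $\rho_0$ small enough,
$$\mathbb Ee^{2\phi(Y)}\le1-2\rho+18\,\mathbb E\big[Y^2e^{6|Y|}\big]\le1-2\rho+C\rho^2\le e^{-\rho}.$$
By (10) and Jensen's inequality,
$$\mathbb Ee^{6\eta|\langle\zeta,u_k\rangle|}\le(2\sqrt e)^{12\eta}\le e^{16\eta}.$$
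The Cauchy–Schwarz inequality gives $\log(W_k/W_{k-1})\le-\rho/2+8\eta+18\eta^2$, which suffices. ∎

By Lemma 15, a suitable $C_p$ in condition (ii) ensures $\log W_0\le\eta K$, and therefore $\operatorname{sfat}(2\epsilon)\le K$. If $K'$ blocks end early, Lemma 16 gives
$$\max_\Theta F_K\le\log W_K\le11\eta K-\rho_0K'/2. \tag{11}$$
Since $\phi$ is positively homogeneous, the sum in Definition 5(a) is at most $11\epsilon K$ for the rounded vectors. Undoing the rounding adds at most $12\epsilon K$. This proves (a) with $C_0=23$.

Under the premise of Definition 5(b), the rounded pairings for $c^\circ$ are at least $-11\epsilon$, so $\max_\Theta F_K\ge-33\eta K$. Then (11) gives $K'\le88\eta K/\rho_0<K/2$. More than half of the blocks have full length, which proves (b) and Lemma 9. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 10

Let $x_1,\dots,x_m$ be $r$-shattered, and put $\Delta=\min\{r/4,\sqrt{mA/T}/28\}$. A model is indexed by $(a_1^*,\dots,a_m^*)\in[A]^m$. At step 1, the agent chooses $(i,a)\in[m]\times[A]$ and the measurement is $x_i$. At step 2, the measurement is $x^+$ with probability $1/2+\Delta\mathbf 1\{a=a_i^*\}$, and $x^-$ otherwise.

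For a fixed cost, the optimal second-step cost is the same in every group $i$. The scalar learner picks a group that minimizes the known first-step cost and runs an $A$-armed upper confidence bound algorithm there. This gives the stated $R$.

The expert chooses $i$ uniformly and plays $a_i^*$. Its visitation measure $\Psi^E$ is the same in every model, and $f_{\rm opt}=0$.

Draw the $a_i^*$ independently and uniformly. Let $T_i$ count the plays in group $i$, and let $\bar T_i$ be the sum over episodes of the conditional probabilities of playing in that group. Let $T^*$ count the plays of starred actions, and put $d=\mathbb E\sum_i|\bar T_i-T/m|$. By (1),
$$2\,\mathbb E\operatorname{Regret}(T)\ge rd+\kappa\Delta(T-\mathbb ET^*). \tag{12}$$

We bound $\mathbb ET^*$ by the change of measure of Auer et al. (2002). Put $n=\lceil T/m\rceil\le2T/m$, and let $M_a$ count the plays of $a$ among the first $n$ plays in group $i$. Let $\mathbb E_0$ refer to the model in which group $i$ has no starred action, with the other groups unchanged.

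Stop the history at the $n$-th play in group $i$ or at time $T$, whichever comes first. The relative entropy from this null model to the model with $a_i^*=a$ is at most $3\Delta^2\mathbb E_0M_a$. By Pinsker's and Jensen's inequalities,
$$\mathbb EM_{a_i^*}\le n/A+n\Delta\sqrt{3n/(2A)}\le n/8 .$$
Also $\mathbb E(T_i-\bar T_i)^2\le\mathbb E\bar T_i$, so $\mathbb E\sum_i|T_i-\bar T_i|\le\sqrt{mT}\le T/4$. Therefore
$$\mathbb ET^*\le mn/8+\mathbb E\sum_i(T_i-n)_+\le T/2+d .$$
Since $\kappa\Delta\le r$, inequality (12) gives $\mathbb E\operatorname{Regret}(T)\ge\kappa\Delta T/4$. ∎

### D.2 Proof of Theorem 11

**Sufficiency.** Suppose that (a) holds. It then holds for $\mathcal C^H$. Fix $\epsilon$. Condition (i) of Theorem 7 is met with $K=O(\log N)$, and (3) is met with $\delta=2K/N\le\epsilon$ for large $N$. Regret and violation never exceed $2T$. Their expectations are thus at most $C(1+\Gamma)\epsilon T$ for all large $T$, which proves (b).

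**Extracting thresholds.** Suppose that $\operatorname{sfat}(r)=\infty$. We claim that for every $n$ there are $x_1,\dots,x_n\in\mathcal X$, $c_1,\dots,c_n\in\mathcal C$ and $s\in\mathbb R$ with
$$c_j(x_i)\ge s\ \text{ for }i\ge j,\qquad c_j(x_i)\le s-r/2\ \text{ for }i<j. \tag{13}$$

Round the witnesses of a very deep shattered tree to a grid of mesh $r$. By Lemma 22, there is a deep subtree shattered with margin $r/2$ about one value $s$.

Pick a cost $c_1$. By Lemma 22, pass to a deep subtree on which $c_1\ge s$ everywhere or $c_1<s$ everywhere, and call its root $x_1$. In the first case, continue with the lower child subtree and the costs satisfying $c(x_1)\le s-r/2$. In the second, continue with the upper child subtree and the costs satisfying $c(x_1)\ge s+r/2$.

After $2n$ repetitions, one case has occurred $n$ times. Keeping those steps gives (13), after negating the costs and $s$ if it is the second case. In particular, some cost is nonconstant, so $x^\pm$ and $\kappa$ exist.

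**The models.** Fix $j\in[n]$. At step 1, the agent chooses $(i,b)\in[n]\times\{+,-\}$. Call this action *valid* if $b=+$ and $i\le j$, or if $b=-$ and $i\ge j$. The measurements are as follows.

- Step 1 gives $x^b$.
- Steps 2 and 3 give $(x_i,x^+)$ if $b=+$, and $(x^+,x_i)$ if $b=-$.
- Step 4 gives $x^+$ if the action is valid, and $x^-$ otherwise.

The states reveal only $n$, the action and its validity. The class consists of these models for all $n$ and $j$, with an index above $n$ read as $n$.

**Fixed costs are easy.** The cost of $(i,b)$ is a known number $\ell(i,b)\in[-1,1]$ plus a term that depends only on validity. For each $b$, scan $i$ from the left and from the right, and list the indices at which $\lceil N\ell(i,b)\rceil$ attains a new minimum. There are $O(N)$ listed actions.

Every nonempty prefix or suffix contains a listed index whose value of $\ell$ is within $1/N$ of the minimum there. The valid and invalid indices form a prefix and a suffix, so some listed action is $(1/N)$-optimal. Binary search finds the validity of all listed actions in $O(\log2N)$ episodes. Committing to the best one gives regret $O(\log2N)$, independently of $n$.

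**The convex objective is hard.** Let
$$4f(\Psi)=\big\|\Psi_1-\tfrac12(\delta_{x^+}+\delta_{x^-})\big\|_{\mathcal C}+\|\Psi_2-\Psi_3\|_{\mathcal C}+\|\Psi_4-\delta_{x^+}\|_{\mathcal C}.$$
This $f$ is convex and 1-Lipschitz for $\mathcal C^4$. It vanishes at the equal mixture of $(j,+)$ and $(j,-)$.

For a distribution on actions, let $\alpha=|\mathbb P(b=+)-1/2|$, let $\beta$ be the probability of an invalid action, and let $\gamma$ be the probability of $(j,+)$. With $s'=s-r/4\in[-1,1]$,
$$\langle c_j,\Psi_3-\Psi_2\rangle=\mathbb E\big[b\,(s'-c_j(x_i))\big]+\mathbb E[b]\,\big(c_j(x^+)-s'\big).$$
By (13), the first integrand is at least $r/4$ for every valid action other than $(j,+)$, and it is always at least $-2$. The pairing is thus at least $r/4-3(\beta+\gamma)-4\alpha$. Since $\kappa\le2$,
$$4f\ge\kappa(\alpha+\beta)+\frac\kappa4\Big(\frac r4-3\beta-3\gamma-4\alpha\Big)\ge\frac\kappa4\Big(\frac r4-3\gamma\Big).$$

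Take $n\ge24\cdot2^T/r$ and draw $j$ uniformly. Each episode reveals one bit. Given the algorithm's randomness, at most $2^T$ actions can ever be played. For $\hat\pi$ we therefore have $\mathbb E\gamma\le2^T/n\le r/24$, and so $\mathbb E\operatorname{Regret}(T)\ge\kappa rT/128$. ∎

## Appendix E. Auxiliary Results

**Lemma 17 (Symmetrization; Rakhlin et al., 2015a).** Let $Z_1,\dots,Z_n$ be adapted to $(\mathcal F_t)$. Given $\mathcal F_n$, draw independent *tangent copies* $Z'_t$ from the laws of $Z_t$ given $\mathcal F_{t-1}$. For every bounded function $\Phi$,
$$\mathbb E\,\Phi\big((Z_t,Z_t')_{t\le n}\big)\le\sup_{\mathbf z^+,\mathbf z^-}\mathbb E\,\Phi\big((\mathbf z_t^{\sigma_t},\mathbf z_t^{-\sigma_t})_{t\le n}\big),$$
where the supremum is over pairs of trees.

*Proof.* Put $\Phi_n=\Phi$ and $\Phi_{t-1}(\cdot)=\sup_{z,z'}\frac12[\Phi_t(\cdot,z,z')+\Phi_t(\cdot,z',z)]$. Given the past, $(Z_t,Z'_t)$ is exchangeable, so $\mathbb E\Phi_t\le\mathbb E\Phi_{t-1}$. The right side of the claim equals $\Phi_0$. ∎

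**Lemma 18 (Sequential Covers; Rakhlin et al., 2015a).** For an $\mathcal X$-valued tree $\mathbf x$ of depth $n$ and $r>0$, there are at most $(3n/r)^{\operatorname{sfat}(r)}$ trees $\mathbf v$ with values in $[-1,1]$ with the following property. For each $c\in\mathcal C$ and each path, one of them satisfies $|c(\mathbf x_t)-\mathbf v_t|\le2r$ for all $t$.

**Lemma 19 (Mendelson and Vershynin, 2003).** For a class $Q$ of $[-1,1]$-valued functions, a probability measure $\nu$ and $t\in(0,1)$, the logarithm of the $t$-covering number of $Q$ in $L_2(\nu)$ is at most $C\operatorname{fat}_Q(t/C)\log(2/t)$.

**Lemma 20 (Pisier, 1989, Theorem 9.1; see also Li and Linde, 1999).** Let $Q$ be a symmetric compact convex set in a Euclidean space. Let $e_i(Q)$ be the least radius for which $2^{i-1}$ balls cover $Q$. For every $m\ge1$ there is an orthogonal projection $P$, with kernel of dimension less than $m$, such that
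$$\mathbb E\sup_{v\in Q}\langle G,Pv\rangle\le C\sum_{i\ge m/C}e_i(Q)\,i^{-1/2}(1+\log i).$$

**Lemma 21 (Gaussian and Log-Concave Measures).**

(a) (McMullen, 1991.) For compact convex $\Theta$, $\log W(\Theta)\le\mathbb E\sup_{\theta\in\Theta}\langle G,\theta\rangle$.

(b) (Šidák, 1967.) For centered jointly Gaussian $Y_t$, $\mathbb P(\max_t|Y_t|<1)\ge\prod_t\mathbb P(|Y_t|<1)$.

(c) (Borell, 1974.) A real log-concave variable $Y$ that is not almost surely zero satisfies $\mathbb E\exp\big(|Y|/(C\,\mathbb E|Y|)\big)\le2$.

**Lemma 22 (Monochromatic Subtrees; see Alon et al., 2019).** If the nodes of a complete binary tree of depth $H(d-1)+1$ receive $H$ colors, the tree contains a monochromatic complete subtree of depth $d$. Here the two children of a subtree node may be any descendants of its two original children, respectively.
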